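\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\tM}{\widetilde{\mathbf{M}}}
\newcommand{\tU}{\widetilde{\mathbf{U}}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{Adaptive Noisy Matrix Completion without Angle Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive completion of an $m\times n$ matrix of rank $r$ whose unit
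columns are perturbed by noise of norm at most $\epsilon$.
The main theorem of \citet{ram} states that a one-pass algorithm, LREBN, recovers
each column with error $\mathcal{O}(\frac md\sqrt{k\epsilon})$, where $d$ entries
are sampled per column and $k$ columns have been fully observed.
We give a one-page proof of this bound after replacing the least-squares step of
the algorithm by a ridge step with a fixed threshold.
The proof allows the same or a smaller $d$, and improves $m/d$ to $\sqrt{m/d}$.
A change of algorithm is unavoidable: a four-column example shows that the theorem
is false for LREBN itself.
The modified algorithm fully observes at most $2r-1$ columns, and the example shows
that no algorithm of this type can lower that number to $r$.
\end{abstract}

\section{Introduction}

A low-rank matrix has far fewer degrees of freedom than entries, and matrix
completion asks how few entries suffice to recover it.
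In the passive setting the entries are sampled in advance.
\citet{cr} showed that nuclear norm minimization then succeeds under incoherence
assumptions on the row and column spaces, and \citet{recht} gave a shorter analysis.

Adaptive sampling removes the assumption on the row space.
\citet{ks13,ks14} pass once over the columns and sample a few entries of each.
A column is observed in full only if the columns stored so far fail to explain the
sample.
\citet{bz} carried this scheme over to bounded noise, using an argument of
\citet{bbv} to track the angle between the stored subspace and the true one.
\citet{ram} proposed the algorithm LREBN, whose sample size follows a running
estimate of that angle.
Both matrix completion papers state the error bound
$\mathcal{O}(\frac md\sqrt{k\epsilon})$ with $k\le r$, and theirs are the only
arguments for it that we know.

We prove this error bound without angles.
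We do not prove Theorem~1 of \citet{ram} verbatim, because it is false
(Proposition~\ref{counter}).
Our Theorem~\ref{main} keeps its noise model, its single pass, its sample size and
its error bound, but changes the way in which a column is fitted and tested.
The proof consists of one determinant estimate, the triangle inequality, and the
matrix Chernoff bound for the clean column space.
The earlier arguments use the Chernoff bound too.
They also need an induction on angles, a coherence bound for the noisy subspace,
two-sided concentration of projection residuals and pseudoinverse estimates, and we
need none of these.
For the unmodified LREBN, a few more lines give the stated bound whenever the
angle estimate behaves as \citet{ram} asserts (Proposition~\ref{orig}).

The ingredients are known.
The determinant estimate is the one by which \citet[Lemma~2.1 and
Corollary~3.3]{dpw} bound the error of $2r$ greedy steps by the square root of the
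Kolmogorov $r$-width, and we reprove the case that we need.
Ridge regularization is paired with a determinant potential in linear bandits
\citep{aps} and in online row sampling \citep{cmp}.
In lifelong learning, \citet{clv} replace angle tracking by a volume argument, at
the cost of a logarithmic factor in the number of stored features.
Our example is an ill-conditioned triangular matrix in the spirit of
\citet{kahan}.
What we add is the application of these ideas to noisy columns with missing entries.

\section{Preliminaries}

We follow the notation of \citet{ram}.
For $\Omega\subset[m]$, the vector $x_\Omega$ is the restriction of $x\in\R^m$ to
$\Omega$.
Likewise $\bM_{\Omega:S}$ is the submatrix with rows in $\Omega$ and columns in $S$,
and an omitted row set means all rows, so that $\bM_{:t}$ is column $t$.
The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $\mathcal{P}_{\bU}$
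is the orthogonal projection onto a subspace $\bU$.
We write $\theta(x,\mathbf{V})$ for the angle between a nonzero vector and a
subspace, with $\theta(x,\{0\})=\pi/2$.
For subspaces, $\theta(\mathbf{W},\mathbf{V})$ is the maximum of
$\theta(x,\mathbf{V})$ over nonzero $x\in\mathbf{W}$, or $0$ if $\mathbf{W}=\{0\}$.

\medskip\noindent\textit{Definition:}
Let $\bU\subset\R^m$ have dimension $r$.
Its coherence is $\mu(\bU)=\frac mr\max_{i}\|\mathcal{P}_{\bU}e_i\|^2$.
A set $\Omega\subset[m]$ of size $d$ is \emph{good} for $\bU$ if
\[
  \|u\|\le\kappa\,\|u_\Omega\|\quad\text{for all }u\in\bU,
  \qquad\text{where }\kappa=\sqrt{2m/d}.
\]

The next formula is needed only to discuss LREBN.
Let $\bU^k$ be the span of $u_1,\dots,u_k$, and let $\tU^k$ be the span of noisy
copies $\tilde u_1,\dots,\tilde u_k$.
\citet{ram} estimates $\theta(\tU^k,\bU^k)$ by
\begin{equation}\label{rec}
  \tth_0=0,\qquad
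  \tth_k=\tth_{k-1}+\frac\pi2\,
  \frac{\theta(u_k,\tilde u_k)}{\theta(\tilde u_k,\tU^{k-1})-\tth_{k-1}} .
\end{equation}

\section{Main Results}

Let $\bL\in\R^{m\times n}$ have rank $r$ and column space $\bU$.
We may query entries of
\begin{equation}\label{model}
  \bM=\bL+\zeta,\qquad\text{where}\quad
  \|\bL_{:t}\|=1\quad\text{and}\quad\|\zeta_{:t}\|\le\epsilon
  \quad\text{for all }t\in[n].
\end{equation}
LREBN keeps the set $S$ of the $k$ columns fully observed so far.
With $\tU^k$ and $\bU^k$ denoting the column spaces of $\bM_{:S}$ and $\bL_{:S}$,
it also keeps an estimate $\tth\ge0$ of $\theta(\tU^k,\bU^k)$.
At the start and after each full observation, it sets
\begin{equation}\label{lrebn}
  d=72\mu(\bU)r\log^2\tfrac1\delta+8m\tth^2\log\tfrac r\delta,
  \qquad
  \tau=(1+\epsilon)\sqrt{\tfrac{3d}{2m}}\,\big(\tth+\sqrt{k\epsilon}\big),
\end{equation}
and draws a uniformly random $\Omega\subset[m]$ of size $d$.
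(We round $d$ up and cap it at $m$.)
For column $t$ it finds an $x\in\tU^k$ that minimizes $\|(x-\bM_{:t})_\Omega\|$.
It outputs $x$ if this residual is at most $\tau$, and otherwise observes the whole
column.
Theorem~1 of \citet{ram} gives the error as $\Theta(\frac md\sqrt{k\epsilon})$, which
we read as an upper bound, as its proof does.
That proof assumes $\epsilon<1/4$ and
\begin{equation}\label{delta}
  \delta<0.1,\qquad \delta\le r^{-1/8}.
\end{equation}

A fit $x=\bM_{:S}c$ inherits the noise $\zeta_{:S}c$, and least squares puts no
limit on $c$.
We therefore charge for the size of $c$.
The stored columns are kept as they are, without orthogonalization.

\begin{algorithm}[ht]
\caption*{\textbf{Ridge-LREBN:} Completion under bounded noise with a ridge test.}
\textbf{Input:} $\epsilon$ and
$d_*=\min\{m,\ 8\mu(\bU)r\log(2r^2/\delta)\}$.\\
\textbf{To draw $\Omega$:} choose an integer $d\in[d_*,m]$, possibly depending on the
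past, and take a fresh uniformly random $\Omega\subset[m]$ of size $d$.\\
\textbf{Initialize:} $S=\emptyset$ and $k=0$. An empty linear combination is $0$.
\begin{algorithmic}[1]
\STATE Draw $\Omega$
\FOR{$t$ from $1$ to $n$}
  \STATE Let $c\in\R^k$ minimize
    $F(c)=\|\bM_{\Omega:t}-\bM_{\Omega:S}\,c\|^2+\epsilon^2\|c\|^2$
  \IF{$F(c)>4\epsilon$}
    \STATE Observe all of $\bM_{:t}$ and set $\tM_{:t}=\bM_{:t}$
    \STATE Add $t$ to $S$, increase $k$ by one, and draw $\Omega$
  \ELSE
    \STATE Set $\tM_{:t}=\bM_{:S}\,c$
  \ENDIF
\ENDFOR
\end{algorithmic}
\textbf{Output:} $\tM$
\end{algorithm}

\begin{theorem}\label{main}
Assume \eqref{model} with $0<\epsilon\le1/2$, and let $0<\delta<1$.
Ridge-LREBN fully observes at most $2r-1$ columns and samples $d$ entries of each
other column.
With probability at least $1-\delta$, every $t\in[n]$ satisfies
\[
  \|\tM_{:t}-\bL_{:t}\|\le10\sqrt{\frac md}\,\sqrt{\max\{k,1\}\,\epsilon},
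\]
where $k$ and $d$ take their values at the arrival of column $t$.
\end{theorem}

Since $d\le m$, this gives the bound $\mathcal{O}(\frac md\sqrt{k\epsilon})$ for
$k\ge1$.
The sample size \eqref{lrebn} is allowed, whatever $\tth$ is, because \eqref{delta}
implies $\log(2r^2/\delta)\le18\log\frac1\delta\le9\log^2\frac1\delta$.
One may also take $d=\lceil d_*\rceil$ throughout, which depends on neither
$\epsilon$ nor $n$.

We begin with the number of fully observed columns and then turn to the error.

\begin{lemma}\label{count}
Whatever sets $\Omega$ are drawn, Ridge-LREBN fully observes fewer than $2r$ columns.
\end{lemma}

\begin{proof}
Suppose not.
Let $\bA=[a_1,\dots,a_{2r}]$ consist of the first $2r$ fully observed columns, in
order, and let
\[
  \bZ=\begin{bmatrix}\bA\\ \epsilon\,\mathbf{I}_{2r}\end{bmatrix}.
\]
The squared distance from column $j$ of $\bZ$ to the span of the earlier columns is
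\[
  \epsilon^2+\min_{c\in\R^{j-1}}
  \Big(\big\|a_j-\textstyle\sum_{i<j}c_ia_i\big\|^2+\epsilon^2\|c\|^2\Big).
\]
By line~4, the minimum exceeds $4\epsilon$ even when only the rows in $\Omega$ are
counted.
A Gram determinant is the product of these squared distances, so
$\det(\bZ^\top\bZ)>(16\epsilon^2)^r$.

Now let $\lambda_1\ge\dots\ge\lambda_{2r}\ge0$ be the eigenvalues of $\bA^\top\bA$.
The first $r$ sum to at most $\|\bA\|_F^2\le2r(1+\epsilon)^2$.
By the Eckart--Young theorem, the sum of the last $r$ is the squared Frobenius
distance from $\bA$ to the matrices of rank at most $r$.
The corresponding columns of $\bL$ form such a matrix, so this sum is at most
$2r\epsilon^2$.
The AM--GM inequality, applied to each half, gives
\[
  \det(\bZ^\top\bZ)=\prod_{i=1}^{2r}(\lambda_i+\epsilon^2)
  \le\big(2(1+\epsilon)^2+\epsilon^2\big)^r\,(3\epsilon^2)^r
  \le(15\epsilon^2)^r,
\]
a contradiction.
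\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{count}, at most $2r$ sets $\Omega$ are drawn.
The set $[m]$ is good for $\bU$.
If $d<m$, then by Lemma~\ref{sample} below a draw fails to be good with probability
at most $re^{-d/(8\mu(\bU)r)}\le\delta/(2r)$, conditionally on the past.
So all the draws are good with probability at least $1-\delta$, and we assume that
they are.

Take any $x\in\R^m$ and put $u=\mathcal{P}_{\bU}x$.
Since $u-\bL_{:t}\in\bU$ and $\kappa\ge1$,
\begin{align}
  \|x-\bL_{:t}\|
  &\le\|x-u\|+\kappa\,\|(u-\bL_{:t})_\Omega\|\notag\\
  &\le\kappa\Big(2\dist(x,\bU)+\|(x-\bM_{:t})_\Omega\|+\epsilon\Big).\label{key}
\end{align}
A fully observed column has error at most $\epsilon$.
For any other column the output is $x=\bM_{:S}c$ with $F(c)\le4\epsilon$.
Hence $\|(x-\bM_{:t})_\Omega\|\le2\sqrt\epsilon$ and
\[
  \dist(x,\bU)\le\|\zeta_{:S}c\|\le\epsilon\sum_i|c_i|
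  \le\sqrt k\,\epsilon\|c\|\le2\sqrt{k\epsilon}.
\]
By \eqref{key}, the error is at most
$\kappa(4\sqrt k+3)\sqrt\epsilon\le7\kappa\sqrt{\max\{k,1\}\epsilon}$.
Since $7\sqrt2<10$, the theorem follows.
\end{proof}

The next two propositions concern the unmodified algorithm and play no part in the
proof above.
The first shows that the original statement holds under an extra hypothesis on the
angle estimate.

\begin{proposition}\label{orig}
Assume \eqref{model} and \eqref{delta}, with $\epsilon\le1/2$.
With probability at least $1-\delta$, every column that LREBN processes while
$\theta(\tU^k,\bU^k)\le\tth$ has error
\[
  \mathcal{O}\Big(\sqrt{m/d}\,(\tth+\epsilon)+\sqrt{k\epsilon}\Big).
\]
If also $k\ge1$ and $\tth\le\frac{3\pi}2\sqrt{k\epsilon}$, this is
$\mathcal{O}(\sqrt{m/d}\,\sqrt{k\epsilon})$.
\end{proposition}

\begin{proof}
As above, the at most $r+1\le2r$ sets drawn while $k\le r$ are all good with
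probability at least $1-\delta$.
Consider a column that is not fully observed, with output $x$ and error $\eta$.
If $d=m$, then $\eta\le\tau+\epsilon$ and we are done.

If $d<m$, then \eqref{lrebn} gives $2\kappa\tth\le(\log\frac r\delta)^{-1/2}\le2/3$.
In particular $\theta(\tU^k,\bU^k)<\pi/2$, so $\dim\tU^k\le\dim\bU^k\le r$.
Each stored column had a positive residual, so $k=\dim\tU^k\le r$ and $\Omega$ is
good.
Since $\dist(x,\bU)\le\tth\|x\|\le\tth(1+\eta)$, inequality \eqref{key} yields
$\eta\le\kappa(2\tth+\tau+\epsilon)+\frac23\eta$.
Thus $\eta\le3\kappa(2\tth+\tau+\epsilon)$, where
$\kappa\tau=\sqrt3(1+\epsilon)(\tth+\sqrt{k\epsilon})$.
\end{proof}

The second shows that the original statement fails in general.
Call a one-pass algorithm \emph{span-based} if, for each column, it either observes
the column in full or outputs a vector in the span of the earlier fully observed
columns.
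LREBN, Ridge-LREBN and Algorithm~1 of \citet{bz} are all span-based.

\begin{proposition}\label{counter}
Fix $0<\delta<0.1$ and an integer $q$ with $m=3q+1\ge1200\log^2\frac1\delta$.
For every sufficiently small $\epsilon>0$ there is an instance of \eqref{model}, with
$n=4$, $r=3$, $\mu(\bU)\le4/3$ and $\bM$ of full rank, on which the following hold.
\begin{enumerate}
\item[(a)] Every run of a span-based algorithm either fully observes all four
columns or has error at least $\frac12\epsilon^{1/3}$ in some column.
\item[(b)] However $\tth\ge0$ is computed, LREBN has error at least
$\frac12\epsilon^{1/3}$ in some column with probability at least $1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Split $[m-1]$ into three blocks of size $q$, and let $v_1,v_2,v_3$ be their indicator
vectors scaled to unit length.
Put $\gamma=\epsilon^{1/3}\le1/2$ and $a=\sqrt{1-\gamma^2}$, and define
\[
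  \bL=[\,v_1,\ \ av_1+\gamma v_2,\ \ av_2+\gamma v_3,\ \ v_3\,],
  \qquad
  \zeta=[\,\epsilon e_m,\ 0,\ 0,\ 0\,].
\]
Then $\bU$ is spanned by $v_1,v_2,v_3$, and $\mu(\bU)=m/(3q)\le4/3$.

Let $\rho_t$ be the distance from $\bL_{:t}$ to the span of the first $t-1$ columns
of $\bM$.
Clearly $\rho_1=1$, and the components along $v_2$ and $v_3$ give
$\rho_2,\rho_3\ge\gamma$.
The first three columns of $\bM$ span the hyperplane of $\bU\oplus\R e_m$ that is
orthogonal to
\[
  w=e_m-\gamma^3v_1+a\gamma^2v_2-a^2\gamma v_3 .
\]
As $1\le\|w\|\le3/2$ and $3/4\le a^2\le1$, we get
$\rho_4=a^2\gamma/\|w\|\in[\gamma/2,\gamma]$.
So $\bM$ has rank four and every $\rho_t$ is at least $\gamma/2$, which proves~(a).

For (b), condition on any history in which LREBN has fully observed the first three
columns and has chosen its next $d$.
By (a), it suffices to show that the fourth residual is at most $\tau$ with
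probability at least $1/2$.

If $d\le m/2$, then $m\notin\Omega$ with probability at least $1/2$.
In that event $\bM$ and $\bL$ agree on the rows in $\Omega$.
The first three columns of $\bL$ span $\bU$, so the residual is zero.

If $d>m/2$, note that the first term of $d$ in \eqref{lrebn} and the rounding
contribute at most $288\log^2\frac1\delta+1\le m/4$.
Hence $\tth^2\ge1/(32\log\frac3\delta)$ and
$\tau^2\ge\frac34\tth^2\ge1/(43\log\frac3\delta)$.
The residual is at most $\rho_4\le\gamma$, which is below $\tau$ for small $\epsilon$.
\end{proof}

With $m$ fixed and $\epsilon\to0$, we have
$\frac md\sqrt{k\epsilon}\le2m\sqrt\epsilon=o(\epsilon^{1/3})$.
So (b) contradicts Theorem~1 of \citet{ram}.
By (a), no span-based algorithm attains this error with at most $r$ full columns on
all inputs.
This also contradicts Theorem~1 of \citet{bz}, as stated in the arXiv version.

The example locates the faulty step.
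The planes $\tU^2$ and $\bU^2$ meet at the angle $\arctan\gamma^2$.
Adjoining the same vector $\bM_{:3}=\bL_{:3}$ to both raises the angle to at least
$\gamma/2$, whereas \eqref{rec} allows no increase when $\tilde u_3=u_3$.
Thus \eqref{rec} is not an upper bound on the true angle.

It remains to supply the standard sampling lemma used in Theorem~\ref{main}; compare
\citet[Lemma~3.4]{tropp}.

\begin{lemma}\label{sample}
A uniformly random $\Omega\subset[m]$ of size $d$ fails to be good for $\bU$ with
probability at most $re^{-d/(8\mu(\bU)r)}$.
\end{lemma}

\begin{proof}
Let $y_1^\top,\dots,y_m^\top$ be the rows of an $m\times r$ matrix whose columns are
an orthonormal basis of $\bU$.
The set $\Omega$ is good exactly when
$\lambda_{\min}(\sum_{i\in\Omega}y_iy_i^\top)\ge d/(2m)$.
We have $\sum_{i=1}^m y_iy_i^\top=\mathbf{I}_r$ and $\|y_i\|^2\le\mu(\bU)r/m$.
Apply Lemma~\ref{chernoff} with $B=\mu(\bU)r/m$, $\nu=d/m$ and $s=1/2$, and use
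$\sqrt{2/e}\le e^{-1/8}$.
\end{proof}

\begin{lemma}[{\citealp[Theorem~2.2]{tropp}}]\label{chernoff}
Let $\mathbf{X}_1,\dots,\mathbf{X}_m$ be positive semidefinite $r\times r$ matrices
with eigenvalues at most $B$.
Let $\Omega\subset[m]$ be uniformly random of size $d$, and put
$\nu=\frac dm\lambda_{\min}(\sum_{i=1}^m\mathbf{X}_i)$.
For $0\le s<1$,
\[
  \Pr\Big(\lambda_{\min}\Big(\sum_{i\in\Omega}\mathbf{X}_i\Big)\le(1-s)\nu\Big)
  \le r\Big(\frac{e^{-s}}{(1-s)^{1-s}}\Big)^{\nu/B}.
\]
\end{lemma}

\end{document}
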